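# Using moving averages for a short proof of prescribed-time ISS under delayed static output feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns a theorem of Zhang and Fridman on controllable linear time-invariant systems with relative degree $r\ge2$ whose truncated observability matrix is square and invertible. Their act-and-wait static output feedback uses two artificial delays, $d$ and $h\ge(r-1)d$, where $d$ satisfies an invertibility condition. It yields input-to-state stability (ISS) in the prescribed time $3h$ under matched disturbances and measurement noise. We give a short self-contained proof for the same controller under the same hypotheses. Each finite difference of the noise-free output is written exactly in terms of a moving average of the state. Averaging multiplies the free motion by a constant matrix and does not increase the bound on the disturbed motion, so no remainder terms arise. The proof also reduces the original ISS constant by a factor of at least $\mathrm e^{3|A|h}$, where $A$ is the system matrix.

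*Key words:* Artificial delay; Prescribed-time ISS; Act-and-wait control; Static output feedback; Moving average.

## 1 Introduction

A controller that needs output derivatives can be implemented with delayed measurements by passing to finite differences. Delayed feedback of this kind was analyzed in the frequency domain for chains of integrators in [6], and by Lyapunov–Krasovskii functionals in [2,7]. In [7], a finite difference is represented as a derivative plus an integral remainder, which is compensated when the delay is small. These designs give exponential convergence. It is also classical that finitely many past outputs of an undisturbed observable plant can replace the state exactly [3,5].

Convergence in a prescribed time can be obtained by switching a delayed feedback on and off periodically, as in the act-and-wait strategy [4]. In [10], the gain is built from a weighted controllability Gramian, so that the state is cancelled at the end of a period. Zhang and Fridman [8, Theorem 1] combined this gain with the remainder representation of [7] and obtained prescribed-time ISS by static output feedback, with an explicit constant. Their proof carries the remainders through the closed-loop equation. This brings in the $r$-th output derivative, a separate term for the highest difference, and nested integrals of the disturbance.

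Without disturbances, one can avoid remainders by substituting the free motion into the delayed outputs. This is done in [8, Section 3.1] and in the subsequent paper [9]. Theorems 1 and 2 of [9] cover all controllable and observable systems, but they use different gains and concern the undisturbed plant.

In this paper, we prove Theorem 1 of [8], including the disturbances and the explicit constant, without any remainder. The tool is Genocchi's classical formula, by which a finite difference is an average of the derivative of the *same* order (see the historical discussion in [1]). The controller and the period-by-period analysis are those of [8], and the Gramian cancellation is that of [10]. Our contribution is the observation that one averaging identity handles both the free motion and the disturbance. No result of the cited papers is assumed in the proof.

Section 2 contains the proof and shows that the second design of [8], for systems in canonical form, gives the same controller. Section 3 works out two examples, and Section 4 concludes.

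**Notation.** We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $\mathbf C^i$ for the $i$ times continuously differentiable functions. The matrix $\operatorname{col}\{X_i\}$ stacks $X_0,\dots,X_{r-1}$ vertically. Sums $\sum_i$ run over $i=0,\dots,r-1$.

## 2 Prescribed-Time ISS via Moving Averages

### 2.1 Systems without Internal Dynamics

The plant is

$$
\dot x(t)=Ax(t)+B(u(t)+w_1(t)),\qquad y(t)=Cx(t)+w_2(t), \tag{1}
$$

with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $y(t)\in\mathbb R^p$. The disturbances are piecewise continuous, with $|w_1(t)|\le w_{1\infty}$ and $|w_2(t)|\le w_{2\infty}$. The relative degree is $r\ge2$:

$$
CA^iB=0\quad(0\le i\le r-2),\qquad CA^{r-1}B\ne0. \tag{2}
$$

**Assumption 1.** The pair $(A,B)$ is controllable, and $n=pr$.

**Assumption 2.** The truncated observability matrix $W_{\rm o}=\operatorname{col}\{CA^i\}$ is invertible.

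For $d>0$, introduce the finite difference $\nabla$, the moving average $J$ and the matrix $Q$ by

$$
(\nabla f)(t)=\frac{f(t)-f(t-d)}{d},\qquad
(Jf)(t)=\frac1d\int_0^d f(t-s)\,\mathrm ds,\qquad
Q=\frac1d\int_0^d \mathrm e^{-As}\,\mathrm ds .
$$

Since $\nabla f=J\dot f$ and $J$ commutes with differentiation, we have $\nabla^if=J^if^{(i)}$ for $f\in\mathbf C^i$. This is Genocchi's formula. By (2), $Cx\in\mathbf C^{r-1}$ and $(Cx)^{(i)}=CA^ix$ for $i\le r-1$, whatever the inputs $u$ and $w_1$. Hence

$$
(\nabla^iCx)(t)=CA^i(J^ix)(t),\qquad t\ge id,\quad 0\le i\le r-1. \tag{3}
$$

Directly from the definition of $J$,

$$
J^i\mathrm e^{At}=Q^i\mathrm e^{At},\qquad |(J^if)(t)|\le\sup_{s\in[t-id,\,t]}|f(s)|. \tag{4}
$$

The controller of [8] is specified through the kernels $\varphi_i$ of [7]. They are defined on $[0,id]$ by $\varphi_1(s)=1-s/d$ and, for $i\ge1$,

$$
\varphi_{i+1}(s)=
\begin{cases}
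\varphi_1(s)+\frac1d\int_0^s\varphi_i(\lambda)\,\mathrm d\lambda, & s\in[0,d],\\[1mm]
\frac1d\int_{s-d}^s\varphi_i(\lambda)\,\mathrm d\lambda, & s\in(d,id),\\[1mm]
\frac1d\int_{s-d}^{id}\varphi_i(\lambda)\,\mathrm d\lambda, & s\in[id,(i+1)d].
\end{cases}
$$

They enter the gain through $L(d)=\operatorname{col}\{L_i(d)\}$, where $L_0(d)=0$ and

$$
L_i(d)=-CA^{i+1}\Phi_i,\qquad \Phi_i=\int_0^{id}\varphi_i(s)\mathrm e^{-As}\,\mathrm ds,\qquad i\ge1 .
$$

The next lemma eliminates the kernels.

**Lemma 1.** *For every $d>0$, $\;W_{\rm o}+L(d)=\operatorname{col}\{CA^iQ^i\}$.*

**Proof.** Extend $\varphi_i$ by zero outside $[0,id]$. The three cases above then read $\varphi_{i+1}=\varphi_1+J\varphi_i$. Multiplying by $\mathrm e^{-As}$ and integrating gives $\Phi_{i+1}=\Phi_1+Q\Phi_i$. Integration by parts gives $I-A\Phi_1=Q$. As $A$ and $Q$ commute, $I-A\Phi_{i+1}=Q(I-A\Phi_i)$. Thus $I-A\Phi_i=Q^i$ for $i\ge1$, and left multiplication by $CA^i$ gives block $i$ of the claim. Block $0$ is $C$ on both sides. ∎

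Let $h>0$. Choose a smooth $3h$-periodic scalar function $S$ that is nonnegative on $[2h,3h]$, vanishes at $2h$ and $3h$, and is positive at some $h_*\in(2h,3h)$. Put

$$
W_{\rm c}=\left(\int_{2h}^{3h}\mathrm e^{-As}BS(s)B^{\rm T}\mathrm e^{-A^{\rm T}s}\,\mathrm ds\right)^{-1},\qquad
G(t)=-S(t)B^{\rm T}\mathrm e^{-A^{\rm T}t}W_{\rm c}.
$$

The inverse exists. Indeed, a null vector $\eta$ of the integral satisfies $B^{\rm T}\mathrm e^{-A^{\rm T}s}\eta=0$ near $h_*$. Differentiation gives $B^{\rm T}(A^{\rm T})^k\mathrm e^{-A^{\rm T}h_*}\eta=0$ for all $k\ge0$, so $\eta=0$ by controllability.

Suppose that $W_{\rm o}+L(d)$ is invertible. Let $g=0$ on $[0,2h]$ and $g=1$ on $(2h,3h)$. For $t\in[0,3h)$, define gains with $m\times p$ blocks by

$$
\begin{aligned}
\bar K(t)&=[\bar K_0(t),\dots,\bar K_{r-1}(t)]=G(t)\mathrm e^{-A(t-h)}(W_{\rm o}+L(d))^{-1},\\
K(t)&=[K_0(t),\dots,K_{r-1}(t)]=\bar K(t)M^{\rm T}.
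\end{aligned} \tag{5}
$$

Here $M$ has blocks $M_{ij}=(-1)^i\binom ji d^{-j}I_p$ for $0\le i\le j\le r-1$, and zero blocks otherwise. By the binomial formula,

$$
M^{\rm T}\operatorname{col}\{f(t-id)\}=\operatorname{col}\{(\nabla^if)(t)\}. \tag{6}
$$

With $g$, $\bar K$ and $K$ extended $3h$-periodically, the controller of [8] is

$$
u(t)=g(t)\sum_iK_i(t)\,y(t-id-h). \tag{7}
$$

Lemma 1 and the definitions of $\bar K$ and $W_{\rm c}$ give the two properties of the gain that we need:

$$
\sum_i\bar K_i(v)CA^iQ^i\mathrm e^{A(v-h)}=G(v),\qquad v\in(2h,3h), \tag{8}
$$

$$
\int_{2h}^{3h}\mathrm e^{-Av}BG(v)\,\mathrm dv=-I. \tag{9}
$$

Our estimate uses the nondecreasing function $\mu(t)=\int_0^t|\mathrm e^{As}B|\,\mathrm ds$ and the constants

$$
\begin{aligned}
\gamma_0&=\mathrm e^{3|A|h}\int_{2h}^{3h}|\mathrm e^{-Av}BG(v)|\,\mathrm dv,\\
\gamma_1&=\mu(3h)+\mathrm e^{|A|h}|B|\int_{2h}^{3h}\mu(v-h)\sum_i|\bar K_i(v)|\,|CA^i|\,\mathrm dv,\\
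\gamma_2&=\mathrm e^{|A|h}|B|\int_{2h}^{3h}\sum_i|K_i(v)|\,\mathrm dv .
\end{aligned}
$$

For comparison only, we recall the constant $\alpha=\max\{\alpha_1,\alpha_2\}$ of [8, (18)–(21)]. With $b(v)=\mathrm e^{|A|(3h+v)}|B|$, its terms can be grouped as

$$
\begin{aligned}
\alpha_1&=(1+\kappa+\mathrm e^{3|A|h})(\delta_{1\infty}+\delta_{2\infty}),\qquad
\alpha_2=\mathrm e^{3|A|h}(\delta_{1\infty}+\delta_{2\infty})+\int_0^{3h}b(v)\,\mathrm dv,\\
\kappa&=\mathrm e^{3|A|h}\int_{2h}^{3h}|\mathrm e^{-Av}|\,|B|\sum_i|\bar K_i(v)|\,|(CA^i+L_i(d))\mathrm e^{A(v-h)}|\,\mathrm dv,\\
\delta_{1\infty}&=\int_0^{3h}b(v)\,\mathrm dv+\int_{2h}^{3h}b(v)\sum_i|\bar K_i(v)|\big(|CA^i|\mu(v-h)+\rho_i(v)\big)\,\mathrm dv,\\
\delta_{2\infty}&=\int_{2h}^{3h}b(v)\sum_i|K_i(v)|\,\mathrm dv .
\end{aligned}
$$

The remainders in [8] contribute the terms $\rho_0=0$ and

$$
\rho_i(v)=\int_0^{id}|\varphi_i(s)|\big(|CA^{i+1}|\mu(v-h-s)+|CA^iB|\big)\,\mathrm ds,\qquad i\ge1,
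$$

which are nonnegative when $h\ge(r-1)d$.

The following statement contains Theorem 1 of [8].

**Theorem 1.** *Let system (1) satisfy (2) and Assumptions 1–2. Let $d>0$ be such that $W_{\rm o}+L(d)$ is invertible, and let $h\ge(r-1)d$. Put $R=\gamma_1w_{1\infty}+\gamma_2w_{2\infty}$. Then, under controller (7), $|x(t)|\le\gamma_0|x(0)|+R$ on $[0,3h]$, and*

$$
|x(t)|\le(1+\gamma_0)R\le \mathrm e^{-3|A|h}\,\alpha\,(w_{1\infty}+w_{2\infty}),\qquad t\ge3h. \tag{10}
$$

*In particular, the closed loop is prescribed-time ISS with time $3h$ and constant $\alpha$. If $w_{1\infty}=w_{2\infty}=0$, then $x(t)=0$ for all $t\ge3h$.*

**Proof.** Take any period $[3lh,3(l+1)h]$, $l=0,1,\dots$, and move the time origin to its left end. This changes neither the gains nor the disturbance bounds. Let

$$
\xi(t)=\int_0^t\mathrm e^{A(t-s)}Bw_1(s)\,\mathrm ds,\qquad\text{so that}\qquad|\xi(t)|\le\mu(t)w_{1\infty}.
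$$

On $[0,2h]$ the control is off, and $x(t)=\mathrm e^{At}x(0)+\xi(t)$.

For $v\in(2h,3h)$, the measurement window $[v-h-(r-1)d,\,v-h]$ lies in $[0,2h]$. Thus the solution on the period is uniquely determined by $x(0)$ and the disturbances. Using (6) and (3), and then (4) and (8), we get

$$
u(v)=\sum_i\bar K_i(v)CA^i(J^ix)(v-h)+\sum_iK_i(v)w_2(v-id-h)=G(v)x(0)+\varepsilon(v),
$$

where $\varepsilon(v)$ is the middle expression with $\xi$ in place of $x$. By the inequality in (4),

$$
|\varepsilon(v)|\le\mu(v-h)\sum_i|\bar K_i(v)|\,|CA^i|\,w_{1\infty}+\sum_i|K_i(v)|\,w_{2\infty}. \tag{11}
$$

Variation of constants and (9) now give, for all $t\in[0,3h]$,

$$
x(t)=-\mathrm e^{At}\int_t^{3h}g(v)\mathrm e^{-Av}BG(v)\,\mathrm dv\;x(0)
+\left[\xi(t)+\int_0^tg(v)\mathrm e^{A(t-v)}B\varepsilon(v)\,\mathrm dv\right].
$$

The first term has norm at most $\gamma_0|x(0)|$ and vanishes at $t=3h$. The bracket has norm at most $R$, by (11) and because $0\le t-v\le h$ wherever $g(v)\ne0$ in its integral. So $|x(t)|\le\gamma_0|x(0)|+R$ during the period, and $|x|\le R$ at its end. Every period after the first therefore starts with $|x|\le R$, which proves the first inequality in (10).

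For the second, (8) and Lemma 1 give $\gamma_0\le\kappa$. We also have $\mu(3h)\le\int_0^{3h}\mathrm e^{|A|v}|B|\,\mathrm dv$, and $\mathrm e^{|A|h}\le \mathrm e^{|A|v}$ for $v\ge2h$. Termwise comparison yields $\gamma_j\le\mathrm e^{-3|A|h}\delta_{j\infty}$ for $j=1,2$. Hence $(1+\gamma_0)\gamma_j\le\mathrm e^{-3|A|h}\alpha_1\le\mathrm e^{-3|A|h}\alpha$. ∎

**Remark 1.** The proof in [8] expresses the $i$-th difference through output derivatives of orders $i$ and $i+1$. For $i=r-1$, the latter contains $w_1$ explicitly. The remainders must then be split into free and disturbed parts, and the disturbed parts produce the terms $\rho_i$. Identity (3) stops at order $i\le r-1$, so none of these steps occurs. Lemma 1 serves only to recognize the gain of [8]. If (5) is written with $\operatorname{col}\{CA^iQ^i\}$ from the start, the first inequality in (10) needs neither the lemma nor the kernels.

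**Remark 2.** The role of Assumption 2 is to make admissible delays exist. Since $Q=\int_0^1\mathrm e^{-Ad\sigma}\,\mathrm d\sigma$, the determinant of $\operatorname{col}\{CA^iQ^i\}$ is an entire function of $d$ that equals $\det W_{\rm o}\ne0$ at $d=0$. Its zeros are therefore isolated, and all small $d>0$ are admissible. Consequently, any time $3h>0$ can be prescribed.

**Remark 3.** The gains $gK_i$ are continuous, and they are smooth between switching instants. They belong to $\mathbf C^k$ if the first $k$ derivatives of $S$ also vanish at $2h$ and $3h$. The proof uses no regularity of $S$ beyond continuity.

### 2.2 The Design for the Canonical Form

Theorem 2 of [8] treats the block companion form, for which $W_{\rm o}=I$, by a separate argument based on Taylor remainders. It uses (7) with $K$ replaced by

$$
\mathcal K(t)=G(t)\mathrm e^{-A(t-h)}\big(I+\mathcal M^{-1}\mathcal L(d)\big)^{-1}\mathcal M^{-1},\qquad t\in[0,3h).
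$$

Here $\mathcal M$ is the invertible scaled Vandermonde matrix with blocks $\mathcal M_{ij}=\frac{(-id)^j}{j!}I_p$, $0\le i,j\le r-1$, and

$$
\mathcal L(d)=\operatorname{col}\left\{\frac{(-1)^r}{(r-1)!}\int_{-id}^0(v+id)^{r-1}CA^r\mathrm e^{Av}\,\mathrm dv\right\}.
$$

**Corollary 1.** *Let (2) and Assumption 1 hold, let $W_{\rm o}=I$, and let $d>0$. Then $I+\mathcal M^{-1}\mathcal L(d)$ is invertible if and only if $W_{\rm o}+L(d)$ is. In that case $\mathcal K=K$, so (10) holds for this design whenever $h\ge(r-1)d$.*

**Proof.** Put $O_d=\operatorname{col}\{C\mathrm e^{-Aid}\}$. Since $AQ=(I-\mathrm e^{-Ad})/d$, Lemma 1 and the binomial formula give $W_{\rm o}+L(d)=M^{\rm T}O_d$. Taylor's formula for $C\mathrm e^{Av}$, evaluated at $v=-id$, gives $O_d=\mathcal MW_{\rm o}+\mathcal L(d)=\mathcal M+\mathcal L(d)$. As $M$ and $\mathcal M$ are invertible, both conditions say that $O_d$ is invertible. Both gains then equal $G(t)\mathrm e^{-A(t-h)}O_d^{-1}$. ∎

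This explains why the two designs behave identically in the simulations of [8]. We do not compare (10) with the different constant stated in Theorem 2 of [8].

## 3 Examples

We use Lemma 1 to recover two determinants reported in [8].

### 3.1 Chain of Integrators

Let $p=1$ and $n=r$, let $A$ be the upper shift matrix, and let $B=[0,\dots,0,1]^{\rm T}$ and $C=[1,0,\dots,0]$. The matrix $Q=\sum_{k=0}^{n-1}(-dA)^k/(k+1)!$ is upper triangular with unit diagonal, and $CA^iQ^i$ is row $i+1$ of $Q^i$. Hence $\det(W_{\rm o}+L(d))=1$, and Theorem 1 applies for every $d>0$ and $h\ge(n-1)d$.

### 3.2 Harmonic Oscillator

The out-of-plane motion in the rendezvous example of [8] is $\ddot Y=-\omega^2Y+u$, with $\omega>0$, state $[Y,\dot Y]^{\rm T}$ and output $Y$. Here

$$
W_{\rm o}+L(d)=\begin{bmatrix}C\\ CAQ\end{bmatrix}
=\begin{bmatrix}1&0\\[1mm] \dfrac{1-\cos\omega d}{d}&\dfrac{\sin\omega d}{\omega d}\end{bmatrix}.
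$$

The determinant is $\sin(\omega d)/(\omega d)$. Thus Theorem 1 applies when $h\ge d$ and $\omega d$ is not an integer multiple of $\pi$.

## 4 Conclusion

Under the hypotheses of Zhang and Fridman, their prescribed-time ISS theorem follows from the exact identity $\nabla^i(Cx)=CA^iJ^ix$ and the Gramian cancellation over one period. The argument removes the remainder terms from the closed-loop analysis and gives a smaller ISS constant. We do not claim that this constant is optimal.

## References

[1] C. de Boor. Divided differences. *Surveys in Approximation Theory*, 1:46–69, 2005. arXiv:math/0502036.

[2] E. Fridman and L. Shaikhet. Stabilization by using artificial delays: An LMI approach. *Automatica*, 81:429–437, 2017.

[3] T. Hagiwara and M. Araki. Design of a stable state feedback controller based on the multirate sampling of the plant output. *IEEE Transactions on Automatic Control*, 33(9):812–819, 1988.

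[4] T. Insperger. Act-and-wait concept for continuous-time control systems with feedback delay. *IEEE Transactions on Control Systems Technology*, 14(5):974–977, 2006.

[5] A. Medvedev and H. Toivonen. Continuous-time deadbeat observation problem with application to predictive control of systems with delay. *Kybernetika*, 30(6):669–688, 1994.

[6] S.-I. Niculescu and W. Michiels. Stabilizing a chain of integrators using multiple delays. *IEEE Transactions on Automatic Control*, 49(5):802–807, 2004.

[7] A. Selivanov and E. Fridman. An improved time-delay implementation of derivative-dependent feedback. *Automatica*, 98:269–276, 2018.

[8] K.-K. Zhang and E. Fridman. Using artificial delays for prescribed/fixed-time static output feedback control of linear systems. arXiv:2610.33878, 2026.

[9] K.-K. Zhang and E. Fridman. Using delays for prescribed-time static output feedback stabilization of LTI controllable and observable systems. arXiv:2610.38417, 2026.

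[10] B. Zhou, W. Michiels and J. Chen. Fixed-time stabilization of linear delay systems by smooth periodic delayed feedback. *IEEE Transactions on Automatic Control*, 67(2):557–573, 2022.
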